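# Repeated Safe Policy Improvement and the Price of a Moving Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is *safe* if it performs at least as well as a baseline in every model consistent with the data. Once deployed, it becomes the baseline for the next update. In this paper, we ask how much guaranteed improvement is lost when each update must be safe w.r.t. its predecessor. We show that repeatedly minimizing the robust baseline regret can lose almost all of it, and we characterize exactly what any method can retain. If the best one-shot guarantee varies over a known range of ratio $\Lambda$, the optimal competitive ratio for policies with $k$ memory states is $1+k(\Lambda^{1/k}-1)$. Thus stationary policies can do no better than updating once, while splitting the episodes among several policies achieves $1+\ln\Lambda$. If each one-shot solution has a best-case improvement of at most $\kappa$ times its guarantee, the optimal ratio is $\kappa\ln\kappa/(\kappa-1)$, with no bound on the range. The lower bounds hold even when all future data are known in advance.

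## 1 Introduction

An organization that replaces its decision policy usually wants evidence that the replacement will do no harm. It also replaces its policy more than once. Data accumulate, new candidates appear, and each candidate is judged against whatever is running at the time. An update therefore sets the standard that later updates must meet.

In this paper, we study this effect in the model of Petrik, Chow, and Ghavamzadeh [1]. Given a set of plausible Markov decision processes (MDPs), they choose the policy with the largest worst-case improvement over the baseline. We let the set shrink as data arrive, and require each deployed policy to be safe w.r.t. the previous one. Our question is whether such a sequence can keep up with a decision maker who has the same data but has kept the original baseline until now.

The difficulty is that a policy is credited with its *worst-case* improvement, while its successor must match it in *every* plausible model, including the most favorable ones. A small guaranteed gain with a large possible gain can therefore block a much better update. The remedy is to deploy each improvement on a fraction of the episodes and keep the rest on the original baseline, as a *holdout* for later use.

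To the best of our knowledge, this question has not been studied. Work on the criterion of [1] treats a single update, including its extension to function approximation [2] and related complexity questions [3]. Xie et al. [2] observe that a solution cannot be improved again with the *same* set of models. Incremental high-confidence improvement [4] and conservative exploration [5, 6] make many updates, but against a fixed threshold or baseline. Conservative and safe policy iteration [7, 8] improve on the current policy, but do not measure what earlier updates have ruled out.

Our algorithms borrow from online selling. Spending a budget at a distribution of thresholds is the method of one-way trading [9], and a similar device appears in [10]. The scalar optimization in Corollary 5 is known from robust pricing [11, 12]. Randomly shifted geometric thresholds were used for the buyback problem [13]. Our main contribution is to connect safe improvement to these schemes and to prove that, in the worst case, no use of the MDP's structure beats them. This needs proof because a sale is irreversible by assumption, whereas a deployed policy can be withdrawn, hedged, or merged with another.

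After the preliminaries in Section 2, Section 3 defines the problem, gives the two exact results, and presents an algorithm that is both optimally competitive and consistent. Section 4 examines the standard methods. Section 5 shows that the logarithmic loss already occurs in a five-state MDP.

## 2 Preliminaries

We consider a finite MDP with known rewards $|r(x,a)|\le R_{\max}$, a known initial distribution, and a discount factor $\gamma\in(0,1)$. The available actions may depend on the state. The return of a policy $\pi$ under transition probabilities $\xi$ is $\rho(\pi,\xi)$. Given a deterministic baseline $\pi_B$, the *improvement* of $\pi$ is
$$f_\pi(\xi)=\rho(\pi,\xi)-\rho(\pi_B,\xi).$$
As in [1], an estimate $\widehat P$ and an error function $e$ define the uncertainty set
$$\Xi(\widehat P,e)=\{\xi:\ \|\xi(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\ \text{ for all }x,a\}.$$
If $\widehat P(y|x,a)=1$, the error $e(x,a)=2(1-p)$ means exactly that $\xi(y|x,a)\ge p$.

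In each round $t=1,\dots,T$ we receive $(\widehat P_t,e_t)$ and set $\Xi_t=\bigcap_{s\le t}\Xi(\widehat P_s,e_s)$.

**Assumption 1.** The true transition probability $P^\star$ belongs to every $\Xi_t$.

An *instance* consists of the MDP, the baseline, and this sequence. In all our lower bounds $\widehat P$ is fixed and $e_t$ is nonincreasing, so $\Xi_t=\Xi(\widehat P,e_t)$.

Let $\Pi_R$ be the set of stationary randomized policies. The *one-shot* problem of [1] in round $t$ is
$$\zeta_t=\max_{\pi\in\Pi_R}\ \min_{\xi\in\Xi_t}f_\pi(\xi).\tag{1}$$
We fix a maximizer $\sigma_t$. Since the sets are nested, $\zeta_t$ is nondecreasing.

A *mixture* $\sum_j\lambda_j\pi_j$ draws $\pi_j$ with probability $\lambda_j$ at the start of an episode and follows it throughout. Its improvement is $\sum_j\lambda_jf_{\pi_j}$.

More generally, $\Pi_k$ denotes the policies with $k$ memory states. Such a policy draws its initial memory at random, draws actions given the state and the memory, and updates the memory, possibly at random, after each observed transition. Thus $\Pi_1=\Pi_R$, and $\Pi_k$ contains all mixtures of $k$ stationary policies. We write $\Pi_\infty$ for all history-dependent policies.

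In our examples, $x_0$ is the initial state, $\top$ and $\bot$ are absorbing, and all unspecified rewards and errors are zero.

## 3 Repeated Policy Improvement Model

In this section, we formalize repeated improvement and determine the best guarantees that it allows.

**Definition 2 (The Repeated Policy Improvement Problem).** Policies $\pi_0=\pi_B,\pi_1,\dots,\pi_T$ form a *safe chain* if
$$\rho(\pi_t,\xi)\ge\rho(\pi_{t-1},\xi)\qquad\text{for all }\xi\in\Xi_t\text{ and }t\ge1.$$
The *guarantee* in round $t$ is $g_t=\min_{\xi\in\Xi_t}f_{\pi_t}(\xi)$. The chain has *ratio* $\alpha$ if $g_t\ge\zeta_t/\alpha$ for all $t$. A *rule* chooses $\pi_t$ from the first $t$ rounds, without knowing $T$.

Every safe chain has $0\le g_1\le g_2\le\cdots$. A gap between $g_t$ and $\zeta_t$ can also be a gap in true return, because the data may stop in round $t$ and $P^\star$ may be the model that attains $g_t$.

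**Example 3.** Let $0<\epsilon<1/2$, and let $\top$ have value $1/\gamma$. At $x_0$ the baseline moves to $\bot$. Actions 1 and 2 nominally move to $\top$. Write $p_i=\xi(\top|x_0,i)$. In round 1 we know only that $p_1\ge\epsilon$. In round 2 we also learn that $p_2\ge1-\epsilon$.

The unique solution of (1) in round 1 is action 1. Once it is deployed, no other choice at $x_0$ is safe, because $(p_1,p_2)=(1,1-\epsilon)$ remains plausible. Hence $g_2=\epsilon$, while $\zeta_2=1-\epsilon$.

Suppose instead that we deploy action 1 on half of the episodes, and later deploy action 2 on the other half. This chain is safe, with $g_1=\epsilon/2$ and $g_2=1/2$.

### 3.1 Achievable Guarantees

An instance has *range* $[m,M]$ if $m\le\zeta_t\le M$ for all $t$. The following theorem describes all guarantees that can be promised in terms of $\zeta_t$.

**Theorem 4.** Let $0<m<M$, $k\in\{1,2,\dots,\infty\}$, and $\varphi:[m,M]\to[0,\infty)$. For every fixed $\gamma$, the following are equivalent.

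1. Some rule produces, on every instance with range $[m,M]$, a safe chain in $\Pi_k$ with $g_t\ge\varphi(\zeta_t)$ for all $t$.
2. Such a chain exists on every instance with range $[m,M]$.
3. There is a probability measure $\mu$ on $[m,M]$, supported on at most $k$ points if $k<\infty$, such that
$$\varphi(z)\le F_\mu(z):=\int_{[m,z]}s\,\mu(ds)\qquad\text{for all }z\in[m,M].\tag{2}$$

*Proof.* To prove 3 ⇒ 1, give each episode a threshold $s\sim\mu$. Episodes with threshold $s$ use $\pi_B$ until the first round $\tau$ with $\zeta_\tau\ge s$, and use $\sigma_\tau$ in that round and all later ones. This switch gains at least $s$ in every model of $\Xi_\tau$, and hence of every later set. So the chain is safe and $g_t\ge F_\mu(\zeta_t)$. Each $\pi_t$ is a finite mixture with at most $k$ components.

The implication 1 ⇒ 2 is immediate. The implication 2 ⇒ 3 is proved in Appendix A. ∎

The lower bound uses four states and a baseline whose transitions are known exactly. Safety forces the joint distribution of the first two actions to be nearly triangular and nearly nondecreasing, while memory bounds its rank. The construction takes $R_{\max}/M$ to be very large. Sections 3.3 and 5 give lower bounds at moderate scales.

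### 3.2 Policy Class

Petrik et al. show that a single safe update may require randomization. Repeated updates also require memory, and the trade-off is exact.

**Corollary 5.** On instances with range $[m,M]$ and $\Lambda=M/m$, the optimal ratio in $\Pi_k$ is
$$\alpha_k=1+k(\Lambda^{1/k}-1),\qquad \alpha_\infty=1+\ln\Lambda .$$

*Proof.* By Fubini's theorem, every probability measure $\mu$ on $[m,M]$ satisfies
$$1=\frac{F_\mu(M)}{M}+\int_m^M\frac{F_\mu(z)}{z^2}\,dz.\tag{3}$$
Suppose $F_\mu(z)\ge z/\alpha$ for all $z$. Then (3) gives $\alpha\ge1+\ln\Lambda$. Equality holds for $\mu=(\delta_m+ds/s)/\alpha_\infty$.

Now let $\mu$ be supported on $s_1<\dots<s_p$ with $p\le k$, and put $s_{p+1}=M$. Then $s_1=m$, and $F_\mu\ge s_{j+1}/\alpha$ on $[s_j,s_{j+1})$, where it is constant. By (3) and the AM–GM inequality,
$$\alpha\ge1+\sum_{j=1}^p\Big(\frac{s_{j+1}}{s_j}-1\Big)\ge\alpha_p\ge\alpha_k .$$
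For equality, take $q=\Lambda^{1/k}$ and $s_j=mq^{j-1}$. Put mass $q/\alpha_k$ on $s_1$ and $(q-1)/\alpha_k$ on each of $s_2,\dots,s_k$. Then $F_\mu(s_j)=qs_j/\alpha_k$. ∎

The ratio $\alpha_1=\Lambda$ is attained by deploying $\sigma_1$ and never updating again. In the worst case, therefore, stationary policies gain nothing from later data. A little memory helps considerably. For $\Lambda=100$, the ratios for $k=1,2,4,\infty$ are $100$, $19$, about $9.6$, and about $5.6$.

### 3.3 Improvements with Bounded Upside

The obstacle in Example 3 is the gap between the best and worst cases of a deployed policy. We now bound this gap and drop the bound on the range.

**Assumption 6.** We have $\zeta_1>0$ and, for a known $\kappa>1$, $\max_{\xi\in\Xi_t}f_{\sigma_t}(\xi)\le\kappa\zeta_t$ for all $t$.

Thus $\kappa$ bounds the ratio between the upper and lower confidence limits of each proposed improvement.

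**Theorem 7.** Under Assumption 6, some rule produces a safe chain of finite mixtures with ratio
$$\alpha(\kappa)=\frac{\kappa\ln\kappa}{\kappa-1}.$$
For every $\alpha<\alpha(\kappa)$, there is a three-state instance satisfying Assumption 6 on which no safe chain in $\Pi_\infty$ has ratio $\alpha$.

*Proof.* Assign each episode to a cohort $u$, drawn uniformly from $[0,1)$. Let $\theta_t(u)$ be the largest number of the form $\kappa^{u+j}$, $j\in\mathbb Z$, that is at most $\zeta_t$. In round 1, and whenever $\theta_t(u)$ increases, cohort $u$ switches to the mixture
$$\frac{\theta_t(u)}{\zeta_t}\,\sigma_t+\Big(1-\frac{\theta_t(u)}{\zeta_t}\Big)\pi_B .$$
Its improvement then lies in $[\theta_t(u),\kappa\theta_t(u)]$ on $\Xi_t$ and on all later sets. The next threshold is at least $\kappa\theta_t(u)$, so the next switch is safe. Averaging over cohorts gives a safe chain of mixtures of $\pi_B,\sigma_1,\dots,\sigma_t$ with
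$$g_t\ge\int_0^1\theta_t(u)\,du=\zeta_t\int_0^1\kappa^{-v}\,dv=\frac{\zeta_t}{\alpha(\kappa)} .$$
The lower bound is proved in Appendix B. ∎

The upside of a policy is often measured only after it has been deployed. This costs only a constant factor.

**Proposition 8.** Suppose that $\zeta_1>0$, and that $\max_{\Xi_{t+1}}f_{\sigma_t}\le\kappa\min_{\Xi_{t+1}}f_{\sigma_t}$ whenever $\sigma_t$ is deployed in a round $t<T$. Let $k=1+\lceil\log_2\kappa\rceil$. Then a rule in $\Pi_k$ produces a safe chain with ratio $2k$.

*Proof.* Act in round $t_1=1$, and then in each round in which $\zeta_t$ has at least doubled since the last action. Use $k$ equal cohorts, initially on $\pi_B$. At the $j$-th action, in round $t_j$, switch cohort $j\bmod k$ to $\sigma_{t_j}$.

The policy replaced is $\pi_B$ or $\sigma_{t_{j-k}}$. The latter has improvement at most $\kappa\zeta_{t_{j-k+1}}\le\kappa2^{1-k}\zeta_{t_j}\le\zeta_{t_j}$ on $\Xi_{t_j}$, so the switch is safe. Until the next action, $g_t\ge\zeta_{t_j}/k\ge\zeta_t/(2k)$. ∎

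All our upper bounds hold for each sequence of sets separately. They therefore remain valid when the data depend on the deployed policies.

### 3.4 Holdout Algorithm

The rule in Theorem 4 keeps obsolete policies even when the model becomes exact. Algorithm 1 removes this defect without worsening the ratio. Let
$$w_t=\frac{2\gamma R_{\max}}{(1-\gamma)^2}\|e_t\|_\infty .$$

> **Algorithm 1: Baseline Regret Minimization with a Holdout**
>
> **Input:** a range $[m,M]$. Set $\alpha=1+\ln(M/m)$, $M_0=M$, and put weight $h_0=1$ on $\pi_B$.
>
> In each round $t$:
> 1. Solve (1) against the original baseline to obtain $\sigma_t$ and $\zeta_t$.
> 2. Set $M_t=\min\{M_{t-1},\zeta_t+2w_t\}$ and $h_t=\ln(M_t/\zeta_t)/\alpha$.
> 3. Move weight $h_{t-1}-h_t$ from $\pi_B$ to $\sigma_t$.
> 4. Move to $\sigma_t$ all the weight of each earlier $\sigma_s$ with $f_{\sigma_s}(\widehat P_t)+w_t\le\zeta_t$.
> 5. Deploy the resulting mixture $\pi_t$.

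**Theorem 9.** On every instance with range $[m,M]$, Algorithm 1 produces a safe chain with
$$g_t\ge\max\Big\{\frac{\zeta_t}{1+\ln(M/m)},\ \zeta_t-4w_t\Big\},\qquad \max_\pi\rho(\pi,P^\star)-\rho(\pi_t,P^\star)\le6w_t .$$

The proof is in Appendix C. If no range is given, one can start in the first round with a positive one-shot guarantee, let $m$ be that guarantee, and take $M=2R_{\max}/(1-\gamma)$.

The algorithm never solves a robust comparison with its predecessor. This matters because (1) is NP-hard in general but reduces to an ordinary robust MDP when the baseline's transitions are known [1]. A newly deployed policy need not have known transitions, whereas the original baseline keeps this property.

## 4 Iterating Standard Methods

The direct way to repeat the method of [1] is the *greedy rule*
$$\pi_t\in\arg\max_{\pi\in\Pi_R}\ \min_{\xi\in\Xi_t}\big(\rho(\pi,\xi)-\rho(\pi_{t-1},\xi)\big).$$
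Its loss is bounded by the remaining uncertainty about the policy in use.

**Proposition 10.** The greedy rule satisfies $\zeta_t-g_t\le\max_{\Xi_t}f_{\pi_{t-1}}-\min_{\Xi_t}f_{\pi_{t-1}}$. The right-hand side cannot be multiplied by any constant smaller than one.

*Proof.* Since $\sigma_t$ is a candidate, $f_{\pi_t}-f_{\pi_{t-1}}\ge\zeta_t-\max_{\Xi_t}f_{\pi_{t-1}}$ on $\Xi_t$. Add $f_{\pi_{t-1}}$ and minimize. In round 2 of Example 3, the two sides are $1-2\epsilon$ and $1-\epsilon$. ∎

Example 3 satisfies Assumption 6 with $\kappa=1/\epsilon$. The ratio of the greedy rule is therefore at least $\kappa-1$, whereas the optimal ratio grows as $\ln\kappa$.

The approximate algorithm and the robust-MDP algorithm of [1] fail on the same example. Both deploy action 1 in round 1. In round 2 they value it at its nominal and optimistic return, respectively. Both values equal 1, so neither algorithm switches.

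## 5 An Illustrative Example

The lower bounds in Theorems 4 and 7 use a new action in every round. The same loss occurs when the only thing that changes is how much hedging one action needs.

**Proposition 11.** For every $\Lambda>1$ and $\alpha<1+\ln\Lambda$, there is an instance with $\zeta_T/\zeta_1=\Lambda$ on which no safe chain in $\Pi_\infty$ has ratio $\alpha$. It has five states, three actions, and two uncertain state-action pairs, and only one error changes over time.

*Proof.* Let $\eta=1/\Lambda$ and $\beta=\delta\eta$, where $0<\delta<1$. Put $p_t=\Lambda^{(t-T)/(T-1)}$ and $u_t=\eta(1/p_t-1)\in[0,1)$. The states are $x_0,y,y',\top,\bot$, and $\top$ has value $2/\gamma^3$. Only $x_0$ offers a choice:

- The baseline moves to $y$ with probability $\gamma/2$.
- Action 1 moves to $y$ with probability $\gamma(1+\eta)/2$.
- Action 2 earns $\beta$ and moves to $y'$ with probability $1/2$.

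The remaining probability goes to $\bot$. State $y$ has error 2. State $y'$ nominally moves to $y$, with error $2u_t$.

For $\xi\in\Xi_t$, let $v\in[0,1]$ be $\gamma^2/2$ times the baseline's value at $y$. The advantage of action 1 over the baseline is $\eta v$, and that of action 2 is at least $\beta-u_tv$. Playing them with probabilities $1-p_t$ and $p_t$ cancels $v$ and gives advantage at least $\beta p_t$. The improvement equals this advantage times the expected discounted number of visits to $x_0$, which is at least one. Hence $\zeta_t\ge\beta p_t$.

Now let $y'$ move to $\bot$ with probability $u_t$ and to $y$ otherwise. Consider the two models in which $y$ moves to $\bot$ and to $\top$. A policy that initially plays actions 1 and 2 with probabilities $a$ and $b$ has improvements
$$\beta b\qquad\text{and}\qquad\eta a+(\beta-u_t)b .$$
The first is at most $\beta p_t$ when $b\le p_t$. The second is at most $\beta p_t$ when $b\ge p_t$, because $a\le1-b$ and $\beta<\eta$. Thus $\zeta_t=\beta p_t$.

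Consider a safe chain with ratio $\alpha$. The first model gives $b_t\ge p_t/\alpha$. Safety in the second gives
$$(a_t+b_t)-(a_{t-1}+b_{t-1})\ge(1/p_t-\delta)(b_t-b_{t-1}).$$
Summing over $t$, and then summing by parts,
$$1+\delta\ge\frac{b_T}{p_T}+\sum_{t<T}b_t\Big(\frac1{p_t}-\frac1{p_{t+1}}\Big)\ge\frac{1+(T-1)(1-\Lambda^{-1/(T-1)})}{\alpha}.$$
This fails for small $\delta$ and large $T$. ∎

## 6 Conclusion

We studied safe policy improvement when each deployed policy becomes the next baseline. Taking the largest guaranteed improvement in every round can block almost all later progress. Holdouts reduce the loss to a logarithmic factor, and we determined this factor exactly, both for a bounded range and for a bounded upside. For a bounded range, we also determined its exact dependence on memory. Two questions remain open: **1)** the exact ratio under Assumption 6 with finite memory, and **2)** the optimal ratio when the decision maker controls data collection, since our lower bounds fix the uncertainty sets in advance.

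## Appendix A: Proof of Theorem 4

We prove 2 ⇒ 3. The probability measures allowed in statement 3 form a weakly compact set. For each $z$, those with $F_\mu(z)\ge\varphi(z)$ form a closed subset, because $s\mapsto s\mathbf 1\{s\le z\}$ is upper semicontinuous. By the finite intersection property, it suffices to satisfy (2) on an arbitrary finite set $z_1<\dots<z_n$ in $[m,M]$.

**The instance.** For a large $N$, define
$$W=N^{2n+2},\qquad u_i=N^{2(i-n)-1}\ \ (1\le i\le n),\qquad c_j=N^{-2}-N^{-2j-2}\ \ (0\le j\le n).$$
Then $c_0=0$, all $u_i$ and $c_j$ are at most $1/N$, and
$$Wu_i(c_j-c_i)=N^{-1}-N^{2(i-j)-1}.\tag{4}$$
There are $n$ rounds. The states are $x_0,x_1,\top,\bot$, and $\top$ has value $W/\gamma^2$. States $x_0$ and $x_1$ have actions $0,\dots,n$.

- Action 0 is the baseline action and moves to $\bot$. Hence $f_\pi=\rho(\pi,\cdot)$.
- At $x_0$, action $i\ge1$ earns $r_i=z_i-Wu_ic_i$ and nominally moves to $x_1$, with error $2(1-u_i)$.
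- At $x_1$, action $j\ge1$ nominally moves to $\top$. Its error is 2 before round $j$, and $2(1-c_j)$ from round $j$ on.

For a policy $\pi$ and indices $1\le i\le n$, $0\le j\le n$, let $Q(i,j)$ be the probability of first playing $i$, times the probability of playing $j$ after the history $(x_0,i,x_1)$. The entries of $Q$ sum to at most one. If $\pi\in\Pi_k$, conditioning on the memory at $x_1$ writes $Q$ as a sum of $k$ matrices of rank at most one. So $\operatorname{rank}Q\le k$.

Consider a model in which $(x_0,i)$ moves to $x_1$ with probability $u_i'$, $(x_1,j)$ moves to $\top$ with probability $c_j'$, and all other mass goes to $\bot$. Here $c_0'=0$. In this model,
$$f_\pi=\sum_{i,j}Q(i,j)\,(r_i+Wu_i'c_j').\tag{5}$$

**The one-shot values.** Let $\xi_t\in\Xi_t$ be the model with $u_i'=u_i$ and $c_j'=c_j\mathbf 1\{j\le t\}$. Call $(i,j)$ *admissible in round $t$* if $i\le j\le t$. By (4), the coefficient of $Q(i,j)$ in (5) under $\xi_t$ is:

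- exactly $z_t$ if $i=j=t$;
- at most $z_i+1/N$ if $(i,j)$ is admissible;
- at most $M+1-N$ otherwise.

For large $N$, no policy therefore earns more than $z_t$ under $\xi_t$.

Conversely, consider the policy that plays action $t$ at both states. Let $V$ take the nonnegative values $z_t$, $c_tW/\gamma$, $W/\gamma^2$, $0$ at $x_0,x_1,\top,\bot$. In every model of $\Xi_t$, the Bellman operator of this policy maps $V$ to a function that is at least $V$. By monotonicity, its return is at least $z_t$. Hence $\zeta_t=z_t$, and the instance has range $[m,M]$.

**Passing to the limit.** For each large $N$, statement 2 supplies a safe chain, with matrices $Q_1^N,\dots,Q_n^N$. Along a subsequence, they converge to $Q_1,\dots,Q_n$. Set $Q_0=0$. The limits have four properties.

(a) *$\operatorname{rank}Q_n\le k$.* Bounded rank is preserved under limits.

(b) *$Q_t$ is supported on pairs admissible in round $t$.* Since $f_{\pi_t}(\xi_t)\ge0$, the other entries of $Q_t^N$ sum to at most $(M+1)/N$.

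(c) *$\varphi(z_t)\le\sum_{i,j}z_iQ_t(i,j)$.* This follows from $\varphi(z_t)\le f_{\pi_t}(\xi_t)$ after dropping the inadmissible terms, which are nonpositive.

(d) *$Q_t\ge Q_{t-1}$ entrywise.* Column 0 vanishes by (b). For $i,j\ge1$, modify $\xi_n$ by setting $u_i'=c_j'=1$. This model lies in every $\Xi_t$. By (5), it gives $f_\pi/W=Q(i,j)+O(1/N)$ uniformly in $\pi$. Safety in this model proves the claim.

**Extracting the thresholds.** Let $t_0=0$. Recursively, let $t_\ell$ be the first round $t$ in which $Q_t$ has a positive entry in a row with index greater than $t_{\ell-1}$. Stop when there is no such round. This produces $t_1,\dots,t_p$, and we set $t_{p+1}=n+1$.

For each $\ell\le p$, choose such an entry $(i_\ell,j_\ell)$. By (b),
$$t_{\ell-1}<i_\ell\le j_\ell\le t_\ell .$$
By (d), $Q_n(i_\ell,j_\ell)>0$. If $\ell>\ell'$, then $i_\ell>j_{\ell'}$, so $Q_n(i_\ell,j_{\ell'})=0$ by (b). These rows and columns form a triangular $p\times p$ submatrix with positive diagonal. By (a), $p\le k$.

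Let $\lambda_\ell$ be the total mass added to the matrix in rounds $t_\ell,\dots,t_{\ell+1}-1$. By (d), $\lambda_\ell\ge0$ and $\sum_\ell\lambda_\ell\le1$. By the definition of $t_{\ell+1}$, all this mass lies in rows $i\le t_\ell$. Also, $Q_t=0$ for $t<t_1$. Hence (c) gives
$$\varphi(z_t)\le\sum_{\ell\le p:\ t_\ell\le t}\lambda_\ell\,z_{t_\ell}\qquad\text{for every }t.$$
Let $\mu$ put mass $\lambda_\ell$ on $z_{t_\ell}$. Add any missing mass to $z_{t_1}$, or to $m$ if $p=0$. Then $\mu$ has at most $k$ support points and satisfies (2) at $z_1,\dots,z_n$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 7

**The instance.** Fix $q>1$ and $n$, and let $z_i=q^{i-n}/\kappa$. There are $n$ rounds. The states are $x_0,\top,\bot$, and $\top$ has value $1/\gamma$. The baseline moves to $\bot$. Action $i\in\{1,\dots,n\}$ nominally moves to $\top$ with probability $(\kappa+1)z_i/2$, and to $\bot$ otherwise. Its error is 2 before round $i$, and $(\kappa-1)z_i$ from round $i$ on.

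All values lie in $[0,1/\gamma]$. So the return of always playing action $t$ differs from its nominal return by at most half its error, and lies in $[z_t,\kappa z_t]$ on $\Xi_t$.

The set $\Xi_t$ contains every model in which action $i$ moves to $\top$ with probability $p_i$ and to $\bot$ otherwise, where $p_i\in[z_i,\kappa z_i]$ for $i\le t$ and $p_i=0$ for $i>t$. Taking $p_i=z_i$ for $i\le t$ shows that $\zeta_t=z_t$ and that $\sigma_t$ is action $t$. Thus Assumption 6 holds.

**Constraints on a chain.** Consider a safe chain with ratio $\alpha$. For $i\le t$, let $y_{t,i}$ be the probability that $\pi_t$ first plays $i$. For $i>t$, let $y_{t,i}=0$. The model just used gives
$$\sum_iz_iy_{t,i}\ge z_t/\alpha.\tag{6}$$
Let $\Delta_{t,i}=y_{t,i}-y_{t-1,i}$. In that model, raise $p_i$ to $\kappa z_i$ for every $i$ with $\Delta_{t,i}<0$. The probability of action $t$ increases in round $t$ by at most $\Delta_{t,t}$, so safety gives
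$$\sum_iz_i\big(\Delta_{t,i}^+-\kappa\Delta_{t,i}^-\big)\ge0,\tag{7}$$
where $\Delta^+$ and $\Delta^-$ are the positive and negative parts.

**Decomposition by duration.** For each action $i$ and level $s\in(0,1)$, split $\{t:y_{t,i}>s\}$ into maximal runs $\{a,\dots,a+\ell-1\}$. Each run has $a\ge i$, so $\theta:=z_i/z_a\le1$. For a function $G$ of a run, let $\langle G\rangle$ be its sum over actions and runs, integrated over $s$. Then
$$\langle\ell\rangle\le n,\qquad\big\langle\theta(1-q^{-\ell})\big\rangle\ge\frac{n(1-1/q)}{\alpha},\qquad\big\langle\theta(1-\kappa q^{-\ell})\big\rangle\ge-\kappa.\tag{8}$$
The first inequality holds because $\langle\ell\rangle=\sum_{t,i}y_{t,i}$.

For the second, divide (6) by $z_t$ and sum over $t$. A run contributes $\theta(1-q^{-\ell})/(1-1/q)$.

For the third, divide (7) by $z_t$ and sum over $t$. A run contributes $\theta$ in round $a$, and $-\kappa\theta q^{-\ell}$ in round $a+\ell$ if $a+\ell\le n$. The runs that contain round $n$ have total measure $\sum_iy_{n,i}\le1$. Including their missing terms therefore lowers the sum by at most $\kappa$.

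**Combining the inequalities.** Let $c=1/\alpha(\kappa)$ and $\lambda=c-1/\kappa$. Since $\ln\kappa\le\kappa-1$, we have $\lambda\ge0$. For $v>0$, the inequality $\ln(\kappa v)\le\kappa v-1$ gives
$$c\ln(1/v)\ge c\ln\kappa+c(1-\kappa v)=(1-v)+\lambda(1-\kappa v).$$
Set $v=q^{-\ell}$, multiply by $\theta\in(0,1]$, and apply (8):
$$c\,n\ln q\ \ge\ c\,\langle\theta\ell\rangle\ln q\ \ge\ \frac{n(1-1/q)}{\alpha}-\lambda\kappa .$$
If $1/\alpha>c$, choose $q$ so close to one that $(1-1/q)/\alpha>c\ln q$. The inequality then fails for large $n$. ∎

## Appendix C: Proof of Theorem 9

For a stationary policy $\pi$ and $\xi\in\Xi_t$, subtracting the two Bellman equations gives
$$|\rho(\pi,\xi)-\rho(\pi,\widehat P_t)|\le\frac{\gamma R_{\max}}{(1-\gamma)^2}\|e_t\|_\infty .$$
Applying this to $\pi$ and to $\pi_B$ yields
$$|f_\pi(\xi)-f_\pi(\widehat P_t)|\le w_t,\qquad\text{and hence}\qquad f_\pi(\xi)\le\min_{\Xi_t}f_\pi+2w_t\le\zeta_t+2w_t.\tag{9}$$
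In particular, $\zeta_s\le\zeta_t+2w_t$ for all $s\ge t$. So $M_t\ge\zeta_t$, the weights $h_t$ are nonnegative and nonincreasing, and the algorithm is well defined.

**Safety and ratio.** We have $h_0-h_1\ge1/\alpha$. For $t\ge2$,
$$h_{t-1}-h_t\ge\frac{\ln(\zeta_t/\zeta_{t-1})}{\alpha}\ge\frac{\zeta_t-\zeta_{t-1}}{\alpha\zeta_t}.$$
With $\zeta_0=0$, Step 3 therefore raises the return by at least $(\zeta_t-\zeta_{t-1})/\alpha$ in every model of $\Xi_t$. By (9), each policy removed in Step 4 has improvement at most $\zeta_t$ on $\Xi_t$, so this step does not lower the return. The chain is thus safe, and summing over rounds gives $g_t\ge\zeta_t/\alpha$.

**Performance loss.** By (9), every $\sigma_s$ that remains after Step 4 has improvement at least $\zeta_t-2w_t$ on $\Xi_t$. Also, $h_t\zeta_t\le\zeta_t\ln(1+2w_t/\zeta_t)\le2w_t$. Therefore
$$g_t\ge(1-h_t)(\zeta_t-2w_t)\ge\zeta_t-4w_t .$$
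Finally, $P^\star$ has a stationary optimal policy, whose true improvement is at most $\zeta_t+2w_t$ by (9). Since $f_{\pi_t}(P^\star)\ge g_t$, the performance loss is at most $6w_t$. ∎
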